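\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\res}{\mathrm{res}}
\newcommand{\hres}{\widehat{\mathrm{res}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\hB}{\hat{\mc B}}
\newcommand{\fin}{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{standing}[theorem]{Standing Assumption}

\begin{document}
\title{Finite-sample guarantees beyond uniform stability\\ for data-driven forward-backward splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
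\maketitle

\begin{abstract}
We determine how long forward-backward (FB) splitting can be iterated on a fixed dataset before its output can no longer be certified. For a cocoercive operator estimated from $s$ samples, the available high-confidence certificates rest on uniform stability, and become vacuous after order $s$ iterations at the latest. We first prove an exponential generalization bound under a one-sided form of stability, akin to monotonicity. It implies the recent optimal bound for uniformly stable algorithms. We then show that on a compact domain, in any dimension and for any data distribution, the average of $K$ FB iterates has true residual
\[
O\Big(K^{-1/2}+K^{1/2}\big(\ln(5/\delta)/s\big)^{3/4}\Big)
\]
with probability at least $1-\delta$. An a-posteriori version covers each individual iterate. An example shows that the statistical term is optimal in $K$ and $s$. The certifiable horizon is therefore of order $s^{3/2}$, far beyond the point at which the scheme ceases to be uniformly stable. The results apply to stochastic Nash games that are not strongly monotone.
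\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} decision problems under uncertainty, from convex programs to noncooperative games, ask for a point $x^\star$ such that
\[
0\in\mc A(x^\star)+\mc B(x^\star),\qquad \mc B(x)=\E[\mc O(x,\xi)],
\]
where $\mc A$ is a known monotone operator and the law of $\xi$ is accessible only through $s$ samples. The most direct approach replaces $\mc B$ by its sample average and runs $K$ forward-backward (FB) iterations. More iterations solve the empirical problem better, but they also let the iterate adapt to the samples. This paper asks how large $K$ can be if the output must be certified with confidence $1-\delta$, without validation data and without knowledge of the distribution.

\subsection{Stability-based certificates and related work}
Fabiani and Franci \cite{FF} studied this question through uniform stability \cite{BE}. For cocoercive oracles they obtained a stability parameter of order $K/s$, as \cite{HRS} had done for gradient methods, and a certificate whose statistical term is of order $K\sqrt{\ln(1/\delta)/s}$. On this basis they recommended short runs. Martin, Fabiani and Belgioioso \cite{MFB} observed that the empirical term of that certificate need not vanish. They derived consistent certificates, which in the cocoercive case again rest on a sensitivity of order $K/s$.

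The passage from uniform stability to high confidence is now fully understood. Following \cite{FV,BKZ}, Nguyen-Cung and Nguyen \cite{NN1,NN2} proved that $\beta$-uniform stability gives a generalization gap of order $\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/s}$, and this is tight \cite{NN2,Dew}. The best statistical term that this route can give for FB is thus of order $K/s$. It is vacuous for $K\ge s$, and leads at best to a residual of order $s^{-1/3}$. On-average stability yields finer bounds in expectation \cite{LY}, but the term $K/s$ is known to be tight for unconstrained gradient descent \cite{ZTZ}.

On a compact domain, some dependence on $K$ remains necessary, because exact empirical solutions can fail in high dimension \cite{SSSS,Fel}. For Lipschitz convex losses, Burla and Livni \cite{BL} make projected gradient descent overfit at a horizon of order $s^{3/2}$. We are not aware of a dimension-free, high-confidence certificate for general cocoercive FB beyond $K\asymp s$.

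Recursively regularized methods that draw fresh samples attain residuals close to $s^{-1/2}$ \cite{CL,JLZ,LK}. Those are different algorithms. As in \cite{FF,MFB}, our subject is the unmodified scheme that reuses one dataset.

\subsection{Summary of contribution}
We assume that the domain is compact, as it is in the Nash games and in both experiments of \cite{FF}. Our results are the following:
\begin{enumerate}
\item[(i)] We prove an exponential inequality that only requires a one-sided bound on the effect of swapping samples (Lemma~\ref{lem:cube}). It yields the optimal generalization bound of \cite{NN1}, with explicit constants, under a much weaker hypothesis (Theorem~\ref{th:onesided}).
\item[(ii)] We establish an a-posteriori certificate for FB, valid for every $K$, with statistical term $\sqrt K(\ln(5/\delta)/s)^{3/4}$ (Theorem~\ref{th:main}). This is our main result. The operator need not be a gradient.
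\item[(iii)] We deduce a-priori bounds (Corollary~\ref{cor:apriori}). At any fixed confidence, both the averaged and the last iterate are consistent whenever $K\to\infty$ and $K=o(s^{3/2})$. At $K=s^{3/4}$ the averaged iterate has residual $O(s^{-3/8})$.
\item[(iv)] We show that the term $\sqrt K/s^{3/4}$, and hence the horizon $s^{3/2}$, cannot be improved (Theorem~\ref{th:lower}).
\end{enumerate}

\subsection{Paper organization and notation}
Section~\ref{sec:back} states the problem and \S\ref{sec:onesided} treats one-sided stability. The FB certificate is proved in \S\ref{sec:FB}, applied to games in \S\ref{sec:games}, and shown to be tight in \S\ref{sec:lower}.

\subsubsection*{Standard notation}
The norm $\|\cdot\|$ is Euclidean, $t_+\eqdef\max\{t,0\}$, and $\KL$ is relative entropy. For numbers $(e_i)$ and an index set $Q$ we write $e_Q\eqdef\sum_{i\in Q}e_i$. The letter $C$ denotes an absolute constant that may change from line to line.

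\subsubsection*{Operator-theoretic definitions}
The resolvent $\J_{\gamma\mc A}\eqdef(\mathrm{Id}+\gamma\mc A)^{-1}$ of a maximally monotone operator is everywhere defined and firmly nonexpansive \cite{BC}. A map $F$ is $\theta$-cocoercive if $\inner{F(x)-F(y)}{x-y}\ge\theta\|F(x)-F(y)\|^2$ for all $x,y$ in its domain.

\section{Mathematical background}\label{sec:back}
\subsection{Problem statement}
\begin{standing}\label{sa:A}
The operator $\mc A$ is maximally monotone on $\R^n$, and its domain lies in a compact convex set $\Omega$ of diameter at most $D$.\fin
\end{standing}
\begin{standing}\label{sa:O}
The oracle $\mc O:\Omega\times\Xi\to\R^n$ is Borel, with $\E[\mc O(x,\xi)]=\mc B(x)$ and $\|\mc O(x,\xi)\|\le M$. For every $\xi$, the map $\mc O(\cdot,\xi)$ is $\theta$-cocoercive. Enlarging $M$ if necessary, $M\ge D/\theta$.\fin
\end{standing}

By Brouwer's theorem $\mc A+\mc B$ has a zero, and we fix one, $x^\star$. Given independent samples $\xi^{(1)},\dots,\xi^{(s)}$ with the law of $\xi$, a fixed $x^0\in\Omega$ and a step $\gamma\in(0,\theta]$, the data-driven FB scheme is
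\begin{equation}\label{eq:FB}
x^{k+1}=\J_{\gamma\mc A}\big(x^k-\gamma\hB(x^k)\big),\qquad \hB(x)\eqdef\frac1s\sum_{j=1}^s\mc O(x,\xi^{(j)}).
\end{equation}
We run it for $K\ge1$ steps and call $T\eqdef\gamma K/\theta$ the horizon. The output is a convex combination $\hat x=\sum_{k=0}^K\alpha_kx^k$ whose weights are fixed in advance. This includes any single iterate, as well as the average $\bar x\eqdef\frac1K\sum_{k<K}x^k$.

The true residual and the sampling error at a point $x$ are
\[
\res(x)\eqdef\tfrac1\theta\big\|x-\J_{\theta\mc A}(x-\theta\mc B(x))\big\|,\qquad \gap(x)\eqdef\|\mc B(x)-\hB(x)\|.
\]
The computable residual $\hres(x)$ is defined with $\hB$ in place of $\mc B$. Let $x^+\eqdef\J_{\theta\mc A}(x-\theta\hB(x))$, so that $(x-x^+)/\theta-\hB(x)\in\mc A(x^+)$. Since $\J_{\theta\mc A}$ and $\mathrm{Id}-\theta\mc B$ are nonexpansive,
\begin{equation}\label{eq:reduction}
\max\big\{\res(x),\ \mathrm{dist}(0,\mc A(x^+)+\mc B(x^+))\big\}\le\hres(x)+\gap(x).
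\end{equation}
A bound on $\gap(\hat x)$ therefore certifies $\hat x^+$ as an $\varepsilon$-zero in the sense of \cite{FF}. Our bound involves one more computable quantity, the \emph{drift} $\hat d\ge0$ of the oracle values at the output from their time averages:
\[
\hat d^{\,2}\eqdef\frac1s\sum_{j=1}^s\Big\|\mc O(\hat x,\xi^{(j)})-\frac1K\sum_{k<K}\mc O(x^k,\xi^{(j)})\Big\|^2 .
\]

\subsection{Preliminaries on stability and concentration}
An algorithm maps a dataset to a hypothesis $H$. For a loss $\ell$, its risk is $r\eqdef\E_\xi[\ell(H,\xi)]$ and its empirical risk is $\hat r\eqdef\frac1s\sum_j\ell(H,\xi^{(j)})$. It is \emph{$\beta$-uniformly stable} if replacing one sample changes $\ell(H,\xi)$ by at most $\beta$, for every $\xi$.

\begin{remark}
Compactness does not make FB more stable. Let $\mc A$ be the normal cone of $[-\frac12,\frac12]$, let $\mc O(x,\xi)=\xi$ be a fair sign, and take $x^0=0$, $\gamma=\theta=1$ and $s$ even. A balanced dataset gives $x^K=0$, and reversing any one sample gives $|x^K|=\min\{\frac12,2K/s\}$. Balanced datasets have probability of order $s^{-1/2}$, so they cannot be discarded when $\delta$ is small.\fin
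\end{remark}

We use three standard facts, all found in \cite{BLM}:
\begin{itemize}
\item[(F1)] If a function $f$ of independent variables changes by at most $c_i$ with its $i$-th argument, then $\ln\E e^{\lambda(f-\E f)}\le\lambda^2\sum_ic_i^2/8$. Hence $f\le\E f+(p\sum_ic_i^2/2)^{1/2}$ with probability at least $1-e^{-p}$.
\item[(F2)] For laws $\mu,\nu$ on a finite set, $\E_\mu f\le\KL(\mu\|\nu)+\ln\E_\nu e^f$.
\item[(F3)] For independent fair signs $\sigma_j$ and fixed vectors $g_j$, the contraction principle gives $\E\sup_{\|w\|\le1}\sum_j\sigma_j\tanh\inner{g_j}{w}\le\E\|\sum_j\sigma_jg_j\|$.
\end{itemize}

\section{Generalization bounds under one-sided stability}\label{sec:onesided}
The identity plus a monotone map is injective, an observation that underlies Minty's theory \cite{Minty}. We use a discrete version of it. Each orthant is translated by its own vector. A one-sided condition keeps large parts of the translates disjoint, so that their probabilities sum to at most one.

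\begin{lemma}\label{lem:cube}
Let $\nu$ be the product law on $\{\pm1\}^q$ with mean $m\in(-1,1)^q$, and let $\mc E\subseteq\{\pm1\}^q$. Let $a:\mc E\to\R^q$ and $e:\mc E\to\R^q_{\ge0}$ satisfy $\|e(\sigma)\|^2\le1/8$. Suppose that for all $\sigma,\sigma'\in\mc E$, with $Q\eqdef\{i:\sigma_i\ne\sigma_i'\}$,
\begin{equation}\label{eq:onesided}
\sum_{i\in Q}\sigma_i\big(a_i(\sigma)-a_i(\sigma')\big)\le e_Q(\sigma)^2+e_Q(\sigma')^2 .
\end{equation}
Then $\sum_{\sigma\in\mc E}\nu(\sigma)\exp\big(\inner{\sigma-m}{a(\sigma)}-4\|a(\sigma)\|^2\big)\le2$.\fin
\end{lemma}
\begin{proof}
Consider the probability density $f(y)\eqdef\prod_i\frac{1-m_i^2}{2}\exp(m_iy_i-|y_i|)$ on $\R^q$. The sign vector of $y$ has law $\nu$. Given that it equals $\sigma$, the moduli $z_i\eqdef|y_i|$ are independent exponential variables with rates $1-\sigma_im_i\le2$. Call this conditional law $P_\sigma$. For $\sigma\in\mc E$ set
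\[
G_\sigma\eqdef\{z\in\R^q_{>0}: z_Q>e_Q(\sigma)^2\text{ for every nonempty }Q\}.
\]

We first show that $P_\sigma(G_\sigma)\ge1/2$, by a weighted form of Daniels' inequality \cite{Dan}. Regard the $z_i$ as the first arrivals of independent Poisson processes $N_i$. Then $F(t)\eqdef t^{-1}\sum_ie_iN_i(te_i)$ is a nonnegative reverse martingale with mean at most $2\|e\|^2\le1/4$. By Doob's inequality, $b\eqdef\sup_{t>0}F(t)<1/2$ with probability at least $1/2$. On that event, if $e_Q>0$,
\[
z_Q\ge\int_0^\infty\sum_{i\in Q}e_i\mathbf 1\{z_i>te_i\}\,dt\ge\int_0^\infty(e_Q-bt)_+\,dt>e_Q^2 .
\]
The case $e_Q=0$ is trivial.

Next, the sets $Y_\sigma\eqdef\{(\sigma_iz_i-a_i(\sigma))_i:z\in G_\sigma\}$ are pairwise disjoint. Indeed, a common point of $Y_\sigma$ and $Y_{\sigma'}$ would give $z_i+z_i'=\sigma_i(a_i(\sigma)-a_i(\sigma'))$ for all $i\in Q$. Summing over $Q$ would contradict \eqref{eq:onesided}.

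Finally, with $a=a(\sigma)$ and $y_i=\sigma_iz_i$,
\[
\ln\frac{f(y-a)}{f(y)}=\inner{\sigma-m}{a}-2\sum_i(\sigma_ia_i-z_i)_+ .
\]
Each $z_i$ has density at most $2$, so the subtracted term has $P_\sigma$-mean at most $2\|a\|^2$. Its mean given $G_\sigma$ is thus at most $4\|a\|^2$. Jensen's inequality yields
\[
\int_{Y_\sigma}f\ge\tfrac12\nu(\sigma)\exp\big(\inner{\sigma-m}{a}-4\|a\|^2\big),
\]
and the left-hand sides sum to at most one.
\end{proof}

In the language of learning, \eqref{eq:onesided} leads to the following notion. It is a multi-sample relative of the cross-validation stability of \cite{KN}.

\begin{definition}[One-sided stability]
An algorithm is one-sided $\beta$-stable if, whenever two datasets $(\xi_i)$ and $(\xi_i')$ agree outside an index set $Q$, their hypotheses $H$ and $H'$ satisfy
\[
\sum_{i\in Q}\big[\ell(H',\xi_i)-\ell(H,\xi_i)+\ell(H,\xi_i')-\ell(H',\xi_i')\big]\le2\beta|Q|^2 .
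\]
\fin
\end{definition}

Uniform stability implies this condition with the same $\beta$. The condition itself constrains only one sum, evaluated at the swapped samples, and only from above.

\begin{theorem}\label{th:onesided}
Let an algorithm be one-sided $\beta$-stable for a loss with values in $[0,\bar\ell]$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
r\le\hat r+8\beta\ln(3/\delta)+5\bar\ell\sqrt{\ln(3/\delta)/s}.
\]
\fin
\end{theorem}
\begin{proof}
Draw $2s$ independent samples $\xi_i^\pm$ and independent fair signs $\sigma_i$. Train on $(\xi_i^{\sigma_i})$ to obtain $H_\sigma$, and let $\tilde r$ be its average loss on the unused samples. Put $p\eqdef\ln(3/\delta)$ and $\lambda\eqdef\min\{1/(8s\beta),\sqrt{p/s}/(2\bar\ell)\}$. For fixed $(\xi_i^\pm)$, Lemma~\ref{lem:cube} applies on the whole cube with
\[
m=0,\qquad a_i(\sigma)=\lambda\big[\ell(H_\sigma,\xi_i^-)-\ell(H_\sigma,\xi_i^+)\big],\qquad e_i=\sqrt{\lambda\beta}.
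\]
Here $\inner{\sigma}{a}=\lambda s(\tilde r-\hat r)$. By Markov's inequality, outside an event of probability $2e^{-p}$,
\[
\tilde r-\hat r\le4\lambda\bar\ell^2+p/(\lambda s)\le8\beta p+4\bar\ell\sqrt{p/s}.
\]
The unused samples are independent of $H_\sigma$. By (F1), $r\le\tilde r+\bar\ell\sqrt{p/s}$ outside an event of probability $e^{-p}$.
\end{proof}

\section{Generalization bounds for the FB algorithm on compact sets}\label{sec:FB}
In the lemmas and proofs of this section we measure points in units of $\theta M$ and operator values in units of $M$. Thus $\theta=M=1$, $D\le1$, $\gamma\le1$ and $T=\gamma K$. Cocoercivity and Jensen's inequality give
\begin{equation}\label{eq:coco}
\|\hB(x)-\hB(y)\|^2\le q(x,y)\eqdef\frac1s\sum_j\|\mc O(x,\xi^{(j)})-\mc O(y,\xi^{(j)})\|^2\le\inner{\hB(x)-\hB(y)}{x-y}.
\end{equation}

\subsection{A one-sided inequality for the FB scheme}\label{sec:pair}
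Fix $2s$ points $\xi_i^\pm\in\Xi$ and write $\mc O_i^\pm\eqdef\mc O(\cdot,\xi_i^\pm)$. Each $\sigma\in\{\pm1\}^s$ selects the dataset $(\xi_i^{\sigma_i})$, on which we run \eqref{eq:FB}. We suppress the dependence on $\sigma$, and a prime marks the quantities that belong to a second vector $\sigma'$.

For sequences $w=(w^k)_{k=0}^{K-1}$ in $\R^n$ we use the inner product $\inner{w}{\tilde w}_K\eqdef\frac1K\sum_k\inner{w^k}{\tilde w^k}$ and the time average $\bar w\eqdef\frac1K\sum_kw^k$, so that $\|\bar w\|\le\|w\|_K$. A vector is identified with a constant sequence. Define weights by $\omega_K\eqdef1/6$ and $\omega_{k-1}\eqdef(1+1/K)\omega_k+\alpha_k/6$. They lie in $[1/6,1]$, and every nonnegative sequence $(d_k)$ with $d_0=0$ satisfies
\begin{equation}\label{eq:abel}
\sum_{k<K}\omega_k\big(d_{k+1}-(1+1/K)d_k\big)\ge\frac16\sum_{k\le K}\alpha_kd_k .
\end{equation}
Set $X\eqdef(\omega_k(x^k-x^\star))_{k<K}$ and $u_j\eqdef(\mc O_j^{\sigma_j}(x^k))_{k<K}$. Since $D\le1$, we have $\|X\|_K\le1$ and $\|X-X'\|_K\le1$.

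\begin{lemma}\label{lem:pair}
Let $\sigma,\sigma'$ differ exactly on $Q$, and let $v_i^\pm$, $i\in Q$, be arbitrary sequences. Put
\[
v_i\eqdef\tfrac12(v_i^+-v_i^-),\qquad\epsilon_i\eqdef\|u_i-v_i^{\sigma_i}\|_K,\qquad\Phi\eqdef\sum_{i\in Q}\sigma_i\inner{v_i}{X-X'}_K .
\]
Then
\begin{align}
\Phi&\le-\frac1{48}\sum_{j\notin Q}\|u_j-u_j'\|_K^2+\frac{\epsilon_Q+\epsilon_Q'}2+\frac{3|Q|^2}s,\label{eq:P1}\\
\Phi&\le-\frac{s}{24T}\|\hat x-\hat x'\|^2+\frac{T}{2s}\big(\epsilon_Q^2+\epsilon_Q'^2\big)+\frac{3|Q|^2}s .\label{eq:P2}
\end{align}
Moreover, for every $\sigma$,
\begin{equation}\label{eq:P3}
\frac1s\sum_j\|u_j-\mc O_j^{\sigma_j}(x^\star)\|_K^2\le\frac1T+4\,\gap(x^\star).
\end{equation}
\fin
\end{lemma}
\begin{proof}
Let $d_k\eqdef\|x^k-x'^k\|^2$ and $w_j\eqdef u_j-u_j'$. Nonexpansiveness of the resolvent gives $d_{k+1}\le\|x^k-x'^k-\frac\gamma s\sum_jw_j^k\|^2$. We expand the square and use three facts:
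\begin{itemize}
\item $\inner{w_j^k}{x^k-x'^k}\ge\|w_j^k\|^2$ for $j\notin Q$, by cocoercivity;
\item $\|\sum_jw_j^k\|^2\le\frac32s\sum_{j\notin Q}\|w_j^k\|^2+12|Q|^2$, since $\|w_i^k\|\le2$;
\item $\sum_{i\in Q}w_i=2\sum_{i\in Q}\sigma_iv_i+z$ for a sequence $z$ with $\|z\|_K\le\epsilon_Q+\epsilon_Q'$.
\end{itemize}
As $\gamma\le1$, we obtain
\[
d_{k+1}-d_k\le-\frac{\gamma}{2s}\sum_{j\notin Q}\|w_j^k\|^2-\frac{4\gamma}s\sum_{i\in Q}\sigma_i\inner{v_i^k}{x^k-x'^k}+\frac{2\gamma}s\|z^k\|\sqrt{d_k}+\frac{12\gamma|Q|^2}{s^2}.
\]
Multiply by $\omega_k$, sum over $k<K$, and divide by $4T/s$. The left-hand side is nonnegative by \eqref{eq:abel}, and $d_k\le1$ yields \eqref{eq:P1}. For \eqref{eq:P2}, bound the third term by $d_k/K+K\gamma^2\|z^k\|^2/s^2$ instead, and use \eqref{eq:abel} together with $\|\hat x-\hat x'\|^2\le\sum_k\alpha_kd_k$.

Finally, $x^\star=\J_{\gamma\mc A}(x^\star-\gamma\mc B(x^\star))$. With \eqref{eq:coco}, this gives
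\[
\|x^{k+1}-x^\star\|\le\big(\|x^k-x^\star\|^2-\gamma q(x^k,x^\star)\big)^{1/2}+\gamma\,\gap(x^\star).
\]
Squaring, using $D\le1$ and $\gap(x^\star)\le2$, and summing over $k$ proves \eqref{eq:P3}.
\end{proof}

The term $\Phi$ has the form of the left-hand side of \eqref{eq:onesided}. Adding $\inner{v_i}{X}_K$ to $a_i$ therefore contributes, by \eqref{eq:P2}, a negative multiple of $\|\hat x-\hat x'\|^2$. This compensates for unstable pairs of datasets. The price is that the sequences $v_i^\pm$ must predict the oracle values along the run. By \eqref{eq:P3}, the prediction $\mc O_i^\pm(x^\star)$ has mean square error of order $s^{-1/2}$, whereas the horizon $s^{3/2}$ requires order $s^{-1}$. We obtain such a prediction next.

\subsection{Predicting the oracle values from a partly erased dataset}\label{sec:erase}
Fix $\rho\in[1/T,1/4]$ with $p\eqdef\rho^2s\ge1$. Put $g_i\eqdef\frac12(\mc O_i^+(x^\star)-\mc O_i^-(x^\star))$, and call $\sigma$ \emph{regular} if
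\[
\gap(x^\star)\le3\rho\qquad\text{and}\qquad\sup_{\|w\|\le1}\sum_j\sigma_j\tanh\inner{g_j}{w}\le3\rho s .
\]
Let $\mc E$ be any set of regular vectors with $|\mc E|\ge2^se^{-p}$. Put $\kappa\eqdef1/40$ and $t_i\eqdef\kappa\inner{g_i}{\bar X}$, so that $|t_i|\le\kappa$.

Draw $\sigma$ uniformly from $\mc E$. Given $\sigma$, erase each coordinate independently, the $i$-th with probability
\[
\pi_i\eqdef\rho(1+\sigma_i\tanh t_i)\le2\rho .
\]
Let $R$ be the erased set and $y\in\{-1,+1,*\}^s$ the resulting observation. We write $P$ and $\E$ for the law of $(\sigma,y)$ and its expectation. Conditioning on partial observations to approach a product law is a known device \cite{Mon,Eld}. Here the erasure probabilities are biased by the FB trajectory, so that $\Phi$ will appear in the likelihood of $y$.

For $i\in R$ define
\[
t_i^\circ\eqdef\E[t_i\mid y],\qquad \tau_i\eqdef t_i-t_i^\circ,\qquad m_i\eqdef\tanh t_i^\circ .
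\]
Let $\nu_y$ be the product law on $\{\pm1\}^R$ with mean $m$. Let $P_0$ be the law under which the $y_i$ are independent, equal to $*$ with probability $\rho$ and otherwise fair signs, and the erased signs are then drawn from $\nu_y$.

We now define the predictions. If $y_i\ne*$, put $U_i(y)\eqdef\E[u_i\mid y]$, or $U_i(y)\eqdef\mc O_i^{y_i}(x^\star)$ in case $P(y)=0$. For $i\in R$, let $y^{i,\pm}$ be $y$ with its $i$-th entry set to $\pm1$, and put
\[
v_i^\pm\eqdef U_i(y^{i,\pm}).
\]
These sequences depend on $y$ only. With $v_i$ and $\epsilon_i$ as in Lemma~\ref{lem:pair}, set
\[
\Sigma\eqdef\sum_{i\in R}\sum_{\pm}\|v_i^\pm-\mc O_i^\pm(x^\star)\|_K^2,\qquad
W\eqdef\sum_{i\in R}(\sigma_i-m_i)(v_i-g_i),\qquad
\widetilde W\eqdef\sum_{i\in R}\frac{\sigma_i-m_i}{1-m_i^2}(\bar v_i-g_i).
\]
Note that $\sum_{i\in R}\|v_i-g_i\|_K^2\le\Sigma/2$.

\begin{lemma}\label{lem:erase}
On the support of $P$,
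\begin{equation}\label{eq:LR}
\ln\frac{P(\sigma,y)}{P_0(\sigma,y)}\le7p+2\rho|R|+\sum_{i\in R}(\sigma_i-m_i)\tau_i-\frac15\|\tau\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\E\big[\|\tau\|^2+\Sigma+\|W\|_K+\|\widetilde W\|\big]\le Cp,\qquad\E\sum_{i\in R}\epsilon_i^2\le C\rho p .
\end{equation}
\fin
\end{lemma}
\begin{proof}
\emph{Likelihood ratio.} By the definitions,
\[
\frac{P(\sigma,y)}{P_0(\sigma,y)}=\frac{2^s}{|\mc E|}\prod_{j\notin R}\frac{1-\pi_j}{1-\rho}\prod_{i\in R}\frac{1+\sigma_i\tanh t_i}{1+\sigma_i\tanh t_i^\circ}.
\]
The first factor is at most $e^p$. By regularity and the oddness of $\tanh$, the logarithm of the second is at most
\[
-\frac{\rho}{1-\rho}\sum_{j\notin R}\sigma_j\tanh t_j\le2\rho(3\rho s+|R|).
\]
For the third, use $\ln(1+\sigma_i\tanh t)=\sigma_it-\ln\cosh t$ and $(\ln\cosh)''\ge2/5$ on $[-1,1]$. This proves \eqref{eq:LR}.

The remaining estimates are expressed through the finite quantities
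\[
\mc K_y\eqdef\KL\big(P(\cdot\mid y)\,\|\,\nu_y\big),\qquad\mc K\eqdef\E\mc K_y,\qquad\mc V\eqdef\E\sum_{j\notin R}\|u_j-U_j(y)\|_K^2 .
\]

\emph{Erased versus revealed coordinates.} Given $\sigma$, the event $\{i\in R\}$ is independent of $y^{i,\sigma_i}$, and its odds are at most $4\rho$. Hence every function $F\ge0$ satisfies
\[
\E\big[\mathbf 1\{i\in R\}F(\sigma,y^{i,\sigma_i})\big]\le4\rho\,\E\big[\mathbf 1\{i\notin R\}F(\sigma,y)\big].
\]
We apply this to $\epsilon_i^2$ and to $b_i\eqdef\|v_i^{\sigma_i}-\mc O_i^{\sigma_i}(x^\star)\|_K^2\in[0,4]$. In the second case we also use the conditional Jensen inequality and \eqref{eq:P3}. The result is
\begin{equation}\label{eq:cavity}
\E\sum_{i\in R}\epsilon_i^2\le4\rho\mc V,\qquad\E b_R\le4\rho\cdot13\rho s=52p .
\end{equation}

\emph{Comparison with $\nu_y$.} Under $\nu_y$ the $b_i$ are independent and each sign has probability at least $1/4$. Since $e^{-b/4}\le1-b/8$ on $[0,4]$, we get $\ln\E_{\nu_y}e^{-b_R/4}\le-\Sigma/32$. Then (F2) gives $\Sigma\le8\E[b_R\mid y]+32\mc K_y$.

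Next, let $w_i$ be vectors or sequences determined by $y$, and let $A\eqdef\sum_{i\in R}\|w_i\|^2$. Under $\nu_y$, the norm of $\sum_{i\in R}(\sigma_i-m_i)w_i$ has mean at most $\sqrt A$, and it changes by at most $2\|w_i\|$ with $\sigma_i$. By (F1) and (F2), its mean under $P(\cdot\mid y)$ is at most $\sqrt A+A/2+\mc K_y\le1+A+\mc K_y$. With \eqref{eq:cavity}, we conclude that
\begin{equation}\label{eq:transfer}
\E\Sigma\le Cp+32\mc K,\qquad\E\|W\|_K\le Cp+17\mc K,\qquad\E\|\widetil W\|\le C(p+\mc K).
\end{equation}

\emph{Closing the estimates.} We have $\E|R|\le2\rho s$ and $\E|R|^2\le6ps$. The chain rule gives $\mc K\le\KL(P\|P_0)$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $y$, and let $Q\subseteq R$ be the set where they differ. Averaging \eqref{eq:LR}, and expressing conditional covariances through $\sigma'$, we find
\begin{align*}
\mc K+\tfrac15\E\|\tau\|^2&\le11p+\E\sum_{i\in Q}\sigma_i(t_i-t_i')\\
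&=11p+\kappa\E\Phi-\tfrac\kappa2\E\inner{W-W'}{X-X'}_K\le11p+\kappa\E\Phi+\kappa\E\|W\|_K .
\end{align*}
Now $\E\sum_{j\notin R}\|u_j-u_j'\|_K^2=2\mc V$. By Cauchy--Schwarz and \eqref{eq:cavity}, $\E\epsilon_Q=\E\epsilon_Q'\le\sqrt{8p\mc V}$. Thus \eqref{eq:P1} yields
\[
\E\Phi\le-\mc V/24+\sqrt{8p\mc V}+18p\le-\mc V/48+Cp .
\]
Combining the last two displays with \eqref{eq:transfer},
\[
(1-17\kappa)\mc K+\tfrac15\E\|\tau\|^2+\tfrac{\kappa}{48}\mc V\le Cp .
\]
Since $17\kappa<1$, each of $\mc K$, $\E\|\tau\|^2$ and $\mc V$ is at most $Cp$. Now \eqref{eq:moments} follows from \eqref{eq:cavity} and \eqref{eq:transfer}.
\end{proof}

\subsection{The certificate}
We can now prove the main result, which we state in the original units.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $s,K\ge1$, $\gamma\in(0,\theta]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
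\begin{equation}\label{eq:main}
\gap(\hat x)\le C\left[\hat d+\frac MT+M\sqrt T\Big(\frac{\ln(5/\delta)}{s}\Big)^{3/4}\right].
\end{equation}
On this event, $\res(\hat x)$ and $\mathrm{dist}(0,\mc A(\hat x^+)+\mc B(\hat x^+))$ exceed $\hres(\hat x)$ by at most the right-hand side of \eqref{eq:main}.\fin
\end{theorem}
\begin{proof}
The last claim follows from \eqref{eq:reduction}. For the first, put
\[
\rho\eqdef\max\big\{1/T,\sqrt{\ln(5/\delta)/s}\big\},\qquad p\eqdef\rho^2s,\qquad\eta\eqdef\sqrt{T\rho^3}\ge\rho .
\]
It suffices to show that $\gap(\hat x)\le C(\hat d+\eta)$ outside an event of probability $5e^{-p}$. Since $\gap(\hat x)\le2$, we may assume $\eta\le c_1$, where $c_1\le1/96$ is an absolute constant chosen in Step~3.

\emph{Step 1: symmetrization.} Draw $2s$ independent samples $\xi_i^\pm$ and fair signs $\sigma$, and run the scheme on $(\xi_i^{\sigma_i})$. Define
\[
\chi_i\eqdef\mc O_i^{-\sigma_i}(\hat x)-\mc O_i^{\sigma_i}(\hat x)+2\sigma_ig_i,\qquad\Gamma\eqdef\frac1s\sum_i\chi_i .
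\]
By (F1), an average of $s$ independent vectors of norm at most one is within $3\rho$ of its mean, except with probability $e^{-p}$. We apply this to the training samples at $x^\star$, and to the unused samples at $x^\star$ and at $\hat x$. By (F1) and (F3), the second regularity condition also fails with probability at most $e^{-p}$. So, outside an event of probability $4e^{-p}$, the vector $\sigma$ is regular and $\gap(\hat x)\le\|\Gamma\|+9\rho$.

Fix the points $\xi_i^\pm$. For a constant $C_0\ge1$, let $\mc E$ be the set of regular $\sigma$ such that
\[
\|\Gamma\|>C_0(\hat d+\eta).
\]
It remains to prove that $|\mc E|<2^se^{-p}$ when $C_0$ is a large absolute constant. Suppose not, and let $P$ be the law constructed from $\mc E$ in \S\ref{sec:erase}. No constant $C$ below depends on $C_0$ or $c_1$.

\emph{Step 2: the predictions fail on unused samples.} For $i\in R$ let $\ell_i^\pm(x)\eqdef\|\mc O_i^\pm(x)-\bar v_i^\pm\|$. These functions are determined by $y$, are $1$-Lipschitz, and take values in $[0,2]$. Put
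\[
L_0\eqdef\sum_{i\in R}\ell_i^{\sigma_i}(\hat x),\qquad L_1\eqdef\sum_{i\in R}\ell_i^{-\sigma_i}(\hat x),\qquad Z\eqdef\sum_{i\in R}\frac{\chi_i}{1+\sigma_i\tanh t_i}.
\]
We have $\|\chi_i+2\sigma_i(\bar v_i-g_i)\|\le\ell_i^+(\hat x)+\ell_i^-(\hat x)$. Also, $\sigma_i/(1+\sigma_i\tanh t_i)$ is within $2|\tau_i|$ of $\sigma_i/(1+\sigma_im_i)=(\sigma_i-m_i)/(1-m_i^2)$. Therefore
\begin{equation}\label{eq:Z}
\|Z\|\le2(L_0+L_1)+2\|\widetilde W\|+2\|\tau\|^2+\Sigma .
\end{equation}

Given $\sigma$, the variable $\zeta\eqdef\inner{Z}{\Gamma/\|\Gamma\|}$ is a sum of $s$ independent terms bounded by $5$. Its mean is $\mu=\rho s\|\Gamma\|\ge1$. If $V$ is its variance, then
\[
\E[\zeta^4\mid\sigma]\le C(\mu^4+V^2+V)\le C\,\E[\zeta^2\mid\sigma]^2 .
\]
The Paley--Zygmund inequality, applied to $\zeta^2$, gives $P(\|Z\|\ge\rho s\|\Gamma\|/2)\ge c_0$ for an absolute $c_0>0$.

We next apply Markov's inequality to \eqref{eq:moments} and to $|R|$. Conditionally on $\sigma$, we also apply it to $\sum_{i\in R}\|\mc O_i^{\sigma_i}(\hat x)-\bar u_i\|$, whose mean is at most $2\rho s\hat d$. This produces an event $\mc G$ in the support of $P$, with $P(\mc G)\ge c_0/2$, on which
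\begin{gather*}
\|Z\|\ge\tfrac12\rho s\|\Gamma\|,\qquad|R|\le C\rho s,\qquad\|\tau\|^2+\Sigma+\|W\|_K+\|\widetilde W\|\le Cp,\\
\sum_{i\in R}\epsilon_i^2\le C\rho p,\qquad\sum_{i\in R}\|\mc O_i^{\sigma_i}(\hat x)-\bar u_i\|\le C\rho s\hat d .
\end{gather*}
On $\mc G$ we have $L_0\le C\rho s\hat d+\epsilon_R\le C\rho s\hat d+Cp$. Since $p\le\rho s\eta$, inequality \eqref{eq:Z} implies, for large $C_0$,
\begin{equation}\label{eq:L}
L_1-7L_0\ge\rho s\big(\tfrac14\|\Gamma\|-C\hat d-C\eta\big)\ge\tfrac18C_0\rho s\eta .
\end{equation}

\emph{Step 3: one-sided stability makes this improbable.} Fix $y$, and let $\mc E_y\subseteq\{\pm1\}^R$ consist of the completions $\sigma$ of $y$ such that $(\sigma,y)\in\mc G$. Put $\lambda\eqdef c_1/\sqrt{T\rho}\le c_1$ and, for $i\in R$,
\[
a_i(\sigma)\eqdef\kappa\inner{v_i}{X}_K-t_i^\circ+\lambda\big(\ell_i^-(\hat x)-\ell_i^+(\hat x)\big).
\]
Let $\sigma,\sigma'\in\mc E_y$ differ on $Q$. Using \eqref{eq:P2}, and then maximizing over the value of $\|\hat x-\hat x'\|$, we get
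\[
\sum_{i\in Q}\sigma_i(a_i-a_i')\le\kappa\Phi+2\lambda|Q|\,\|\hat x-\hat x'\|\le\frac Ts\big(\epsilon_Q^2+\epsilon_Q'^2\big)+(960\lambda^2T+1)\frac{|Q|^2}s .
\]
Hence \eqref{eq:onesided} holds with $e_i\eqdef(\sqrt T\epsilon_i+\sqrt{960\lambda^2T+1})/\sqrt s$. On $\mc G$,
\[
\|e\|^2\le C(T\rho^3+\lambda^2T\rho+\rho)\le Cc_1 .
\]
We choose $c_1$ so that this is at most $1/8$. Lemma~\ref{lem:cube} then applies with $\nu=\nu_y$.

To evaluate its exponent, note that $\kappa\inner{v_i}{X}_K-t_i^\circ=\tau_i+\kappa\inner{v_i-g_i}{X}_K$. On $\mc G$ it follows that
\begin{align*}
\inner{\sigma-m}{a}&\ge\inner{\sigma-m}{\tau}-\|W\|_K+\lambda\big(\tfrac12L_1-\tfrac32L_0\big),\\
4\|a\|^2&\le12\|\tau\|^2+\Sigma+24\lambda^2(L_0+L_1)\le Cp+\tfrac\lambda4(L_0+L_1),
\end{align*}
where the inner products run over $R$. By \eqref{eq:L} and the identity $\lambda\rho s\eta=c_1p$,
\[
\inner{\sigma-m}{a}-4\|a\|^2\ge\inner{\sigma-m}{\tau}-Cp+c_1C_0p/32 .
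\]
Lemma~\ref{lem:cube} therefore gives
\[
\sum_{\sigma\in\mc E_y}\nu_y(\sigma)e^{\inner{\sigma-m}{\tau}}\le2e^{Cp-c_1C_0p/32}.
\]
On $\mc G$, inequality \eqref{eq:LR} yields $P(\sigma,y)\le e^{Cp}P_0(y)\nu_y(\sigma)e^{\inner{\sigma-m}{\tau}}$. Summing over $\mc G$, we arrive at
\[
c_0/2\le P(\mc G)\le2e^{(C-c_1C_0/32)p}.
\]
As $p\ge1$, this is false for a sufficiently large absolute $C_0$.
\end{proof}

The empirical terms of the certificate can be bounded before any data are seen.

\begin{corollary}\label{cor:apriori}
Each of the following holds with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $\hres(\bar x)+\gap(\bar x)\le CM\big[T^{-1/2}+T^{1/2}(\ln(5/\delta)/s)^{3/4}\big]$;
\item[(ii)] if $\gamma=\theta$, then $\hres(x^K)+\gap(x^K)\le CM\big[K^{-1/4}+K^{1/2}(\ln(5/\delta)/s)^{3/4}\big]$.\fin
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The claim is trivial for $T<1$. Put $w\eqdef\bar x-\bar x^+$ and $b^k\eqdef\hB(x^k)-\hB(\bar x)$. Since $w-\hB(\bar x)\in\mc A(\bar x^+)$, we have $\bar x^+=\J_{\gamma\mc A}(\bar x^++\gamma w-\gamma\hB(\bar x))$. Using $\gamma\le1$ and then \eqref{eq:coco},
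\begin{align*}
\|x^{k+1}-\bar x^+\|^2&\le\|x^k-\bar x^+\|^2-2\gamma\inner{b^k+w}{x^k-\bar x+w}+\gamma\|b^k+w\|^2\\
&\le\|x^k-\bar x^+\|^2-\gamma\big[q(x^k,\bar x)+\|w\|^2+2\inner{w}{x^k-\bar x}\big].
\end{align*}
The last term sums to zero over $k<K$, and $\hat d^{\,2}\le\frac1K\sum_{k<K}q(x^k,\bar x)$. Hence $\hat d^{\,2}+\hres(\bar x)^2\le1/T$, and Theorem~\ref{th:main} concludes.

(ii) Let $z$ be a zero of $\mc A+\hB$, and put $r_k\eqdef\|x^k-z\|^2-\|x^{k+1}-z\|^2$ for $k\le K$. The iteration map is a composition of two firmly nonexpansive maps. Thus $\hres(x^k)=\|x^k-x^{k+1}\|$ is nonincreasing and $\hres(x^k)^2\le2r_k$, so that $\hres(x^K)^2\le2/K$. By \eqref{eq:coco}, $q(x^k,z)\le r_k\le2\hres(x^k)$. Consequently
\[
\hat d\le q(x^K,z)^{1/2}+\Big(\frac1K\sum_{k<K}q(x^k,z)\Big)^{1/2}\le3K^{-1/4},
\]
and Theorem~\ref{th:main} concludes again.
\end{proof}

\subsection{Discussion of the results}
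The table compares dimension-free statistical terms, for $\gamma=\theta$ and fixed confidence. Its last column balances each term against the optimization error $K^{-1/2}$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & Statistical term & Vanishes for & Best residual bound\\
\hline
Bounded differences, as in \cite{FF} & $K/\sqrt s$ & $K=o(s^{1/2})$ & $s^{-1/6}$\\
Optimal use of uniform stability \cite{NN1,NN2} & $K/s+s^{-1/2}$ & $K=o(s)$ & $s^{-1/3}$\\
Theorem~\ref{th:main} & $\sqrt K/s^{3/4}$ & $K=o(s^{3/2})$ & $s^{-3/8}$\\
\hline
\end{tabular}
\end{center}
For example, at $K=s$ the replacement of one sample can move the last iterate by a constant fraction of the diameter. Corollary~\ref{cor:apriori}(ii) nevertheless certifies that iterate at level $O(s^{-1/4}\ln^{3/4}(5/\delta))$.

\section{Finite-sample guarantees for cocoercive stochastic Nash games}\label{sec:games}
Consider $N$ agents, where agent $i$ minimizes $\mathbb J_i(x)\eqdef\E[J_i(x_i,x_{-i},\xi)]+f_i(x_i)$ over $x_i$. Each $f_i$ is proper, lower semicontinuous and convex, with compact domain. Each $J_i$ is integrable in $\xi$, and convex and differentiable in $x_i$. A profile is an $\varepsilon$-stochastic Nash equilibrium if no agent can lower its cost by more than $\varepsilon$ through a unilateral deviation.

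With $\mc A\eqdef\prod_i\partial f_i$ and $\mc O\eqdef(\nabla_{x_i}J_i)_{i\le N}$, the scheme \eqref{eq:FB} is the distributed proximal gradient method that was certified in \cite{FF} under strong monotonicity. Here we only require Standing Assumption~\ref{sa:O}, so the equilibrium need not be unique.

\begin{corollary}
With probability at least $1-\delta$, the profile $\bar x^+$ is an $\varepsilon$-stochastic Nash equilibrium with
\[
\varepsilon=CMD\big[T^{-1/2}+T^{1/2}(\ln(5/\delta)/s)^{3/4}\big].
\]
\fin
\end{corollary}
\begin{proof}
By \eqref{eq:reduction} and Corollary~\ref{cor:apriori}(i), some $r\in\mc A(\bar x^+)+\mc B(\bar x^+)$ has $\|r\|\le\varepsilon/D$. Its $i$-th block is a subgradient of $\mathbb J_i(\cdot,\bar x^+_{-i})$ at $\bar x_i^+$. No deviation therefore gains more than $D\|r\|$.
\end{proof}

\section{An example attaining the bound}\label{sec:lower}
The construction below devotes one coordinate to each possible dataset, in the spirit of \cite{SSSS,Fel}. The constraint set steers the iterates towards the coordinate of the observed dataset, on which only unseen samples act.

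\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $s_0$ with the following property. For all $s\ge s_0$ and $K\ge s^{3/4}$, there is a problem satisfying Standing Assumptions~\ref{sa:A} and~\ref{sa:O}, with $\theta=\gamma=1$ and $M=D=2$, such that with probability at least $3/4$ both outputs $\hat x\in\{\bar x,x^K\}$ have $\hat d=0$ and
\[
\min\{\gap(\hat x),\res(\hat x)\}\ge c\min\big\{1,\sqrt K/s^{3/4}\big\}.
\]
\fin
\end{theorem}
\begin{proof}
Let $\xi$ be uniform on $I\eqdef\{1,\dots,2s^2\}$, and let $\mc S$ be the family of $s$-element subsets of $I$. Define $h>0$ by $h^2\eqdef\min\{1,K/(1000s^{3/2})\}$. For large $s$ we have $h^2\ge1/s$. In the space with orthonormal basis $(e_j)_{j\in I}$, $(e_S)_{S\in\mc S}$, set
\[
v_S\eqdef s^{-1/2}\sum_{j\in S}e_j+he_S,\qquad v_\emptyset\eqdef0 .
\]
Let $\Omega$ be the convex hull of these points, let $\mc A$ be its normal cone, and take $x^0=0$. Each $x\in\Omega$ has unique barycentric weights $\lambda_S(x)$, with $x_S=h\lambda_S(x)$ for $S\in\mc S$. The oracle
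\[
\mc O(x,\xi)\eqdef-e_\xi+\sum_{S\in\mc S:\,\xi\notin S}(x_S-h/2)_+\,e_S
\]
is $1$-cocoercive and bounded by $2$ on $\Omega$.

With probability at least $3/4$ the samples are distinct, and form a set $S\in\mc S$. The iterates are then invariant under the permutations of $I$ that preserve $S$. Every other $S'\in\mc S$ has an orbit of size at least two, so $\lambda_{S'}(x^k)\le1/2$. Hence $\mc O(x,\xi)=-e_\xi$ for $\xi\in S$, at every convex combination $x$ of iterates. In particular, $\hat d=0$.

Put $d_k\eqdef\|x^k-v_S\|^2$ and $\phi_k\eqdef\sum_{S'}\lambda_{S'}(x^k)|S\setminus S'|$, where the sum includes $S'=\emptyset$. The scheme performs projected gradient steps on an affine function whose value at $x^k$ is $\phi_k/s^{3/2}$. Therefore $\phi_k$ is nonincreasing, and
\begin{equation}\label{eq:proj}
d_{k+1}+2\phi_{k+1}/s^{3/2}\le d_k .
\end{equation}
Convexity of the squared norm gives $d_k\le2\phi_k/s+2h^2$. With \eqref{eq:proj}, this implies
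\[
(1+s^{-1/2})(d_{k+1}-2h^2)\le d_k-2h^2 .
\]
Let $k_0\eqdef\lceil K/100\rceil$. Since $K\ge s^{3/4}$, for large $s$ we obtain $d_{k_0}\le2h^2+2/s\le4h^2$. Summing \eqref{eq:proj} from $k_0$ shows that, for $k\ge K/10$,
\[
1-\lambda_S(x^k)\le\phi_k\le\frac{2h^2s^{3/2}}{k-k_0}\le\frac1{25}.
\]
Thus $\lambda_S(\hat x)\ge3/4$ for both outputs. It follows that
\[
\mc B(\hat x)=-\frac1{|I|}\sum_{j\in I}e_j+be_S\qquad\text{with}\qquad h/8\le b\le h/2 .
\]
The $e_S$-component of $\hB(\hat x)$ is zero, so $\gap(\hat x)\ge h/8$.

To bound the residual, choose $S'\in\mc S$ with $|S\setminus S'|=1$, and put $x'\eqdef\hat x-(v_S-v_{S'})/2\in\Omega$. The variational characterization of the projection of $\hat x-\mc B(\hat x)$ onto $\Omega$ gives
\[
\inner{\mc B(\hat x)}{\hat x-x'}\le\res(\hat x)\big(\|\mc B(\hat x)\|+\|\hat x-x'\|\big)\le3h\,\res(\hat x).
\]
The left-hand side equals $bh/2$. Hence $\res(\hat x)\ge h/48$.
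\end{proof}

At fixed confidence, Corollary~\ref{cor:apriori} therefore gives the exact worst-case order of the residual for $s^{3/4}\le K\le s^{3/2}$ in the case of the averaged iterate, and for $s\le K\le s^{3/2}$ in the case of the last iterate.

\section{Conclusion and outlook}
On a compact domain, data-driven FB splitting with a cocoercive oracle can be certified with high confidence up to a horizon of order $s^{3/2}$, and in the worst case no further. Uniform stability cannot detect this, because it charges for every pair of datasets on which the scheme is sensitive. A one-sided inequality offsets that sensitivity against a term supplied by monotonicity.

Some questions remain. The constant in Theorem~\ref{th:main} is absolute, but we have not computed it, and a numerically useful certificate would need a tighter accounting. We do not know whether the exponent $3/4$ of $\ln(5/\delta)$ is optimal, or whether the drift term can be dropped for the last iterate when $K<s$. Finally, the example of \S\ref{sec:lower} has dimension $e^{O(s\ln s)}$, and the smallest dimension in which its behavior can occur is not determined here.

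\begin{thebibliography}{99}
\bibitem{FF} F.~Fabiani and B.~Franci, ``Finite-sample guarantees for data-driven forward-backward operator methods,'' arXiv:2512.19172, 2025.
\bibitem{BE} O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, 2002.
\bibitem{HRS} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. ICML}, 2016.
\bibitem{MFB} A.~Martin, F.~Fabiani, and G.~Belgioioso, ``Finite-sample guarantees for data-driven operator splitting methods via martingale inequalities,'' arXiv:2609.16353, 2026.
\bibitem{FV} V.~Feldman and J.~Vondr\'ak, ``High probability generalization bounds for uniformly stable algorithms with nearly optimal rate,'' in \emph{Proc. COLT}, 2019.
\bibitem{BKZ} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy, ``Sharper bounds for uniformly stable algorithms,'' in \emph{Proc. COLT}, 2020.
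\bibitem{NN1} T.~Nguyen-Cung and B.~T. Nguyen, ``Logarithmic-free moment and generalization bounds for uniformly stable algorithms,'' arXiv:2608.09870, 2026.
\bibitem{NN2} T.~Nguyen-Cung and B.~T. Nguyen, ``Algorithmic stability I: Concentration in Hilbert space,'' arXiv:2611.39677, 2026.
\bibitem{Dew} P.~Dewasurendra, ``The sharp tail of uniform stability,'' arXiv:2608.24098, 2026.
\bibitem{LY} Y.~Lei and Y.~Ying, ``Fine-grained analysis of stability and generalization for stochastic gradient descent,'' in \emph{Proc. ICML}, 2020.
\bibitem{ZTZ} P.~Zhang, J.~Teng, and J.~Zhang, ``Lower generalization bounds for GD and SGD in smooth stochastic convex optimization,'' arXiv:2303.10758, 2023.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Learnability, stability and uniform convergence,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010.
\bibitem{Fel} V.~Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{Proc. NeurIPS}, 2016.
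\bibitem{BL} T.~Burla and R.~Livni, ``All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension,'' arXiv:2602.08350, 2026.
\bibitem{CL} L.~Chen and L.~Luo, ``Near-optimal algorithms for making the gradient small in stochastic minimax optimization,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{JLZ} Y.~Ji, G.~Lan, and J.~Zhu, ``Computation of strong solutions to stochastic variational inequalities,'' arXiv:2609.04188, 2026.
\bibitem{LK} S.~Lee and D.~Kim, ``Accelerated algorithms for stochastic monotone inclusions with fixed queries,'' arXiv:2609.35631, 2026.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Minty} G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, 1962.
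\bibitem{Dan} H.~E. Daniels, ``The statistical theory of the strength of bundles of threads.~I,'' \emph{Proc. Roy. Soc. London A}, vol.~183, 1945.
\bibitem{KN} S.~Kutin and P.~Niyogi, ``Almost-everywhere algorithmic stability and generalization error,'' in \emph{Proc. UAI}, 2002.
\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{Eld} R.~Eldan, ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geom. Funct. Anal.}, vol.~28, 2018.
\end{thebibliography}
\end{document}
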